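# How far is I-divergence denoising from MAP estimation for Gamma noise?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The I-divergence - TV model is used for Gamma noise because, in the continuous setting, it has the same minimizer as a MAP model for this noise. In this paper, we ask how much of this relation survives for other convex regularizers if the MAP model may use an arbitrary prior. We consider images with $n$ pixels and values in $[1,M]$ and measure the largest pixelwise ratio over all data. For every convex regularizer whose denoiser preserves this range, we construct a prior that reproduces the denoiser up to a factor $O(\min\{(nM\log M)^{1/4},(M/\log M)^{1/2}\})$. For large $M$ and $n\ge C\log M$, we show that this is optimal up to a factor $O(\sqrt{\log M})$, already for a nonlocal means regularizer with fixed, specially constructed binary weights. For $n\ge M$, the best prior then gains only a logarithmic factor over returning a constant image. For the isotropic discrete TV, we obtain the order $M^{1/4}$, up to logarithms, along a sequence of image sizes, ranges and regularization parameters.

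## 1 Introduction

Speckled images are commonly modeled as $f=u\eta$, where $u$ is the clean image and $\eta$ is Gamma distributed with mean 1. Maximum a posteriori (MAP) estimation leads to the data fitting term $\sum_j(f_j/u_j+\log u_j)$. Aubert and Aujol [1] combined this term with the total variation (TV) of $u$, and Shi and Osher [11] with the TV of $\log u$.

Steidl and Teuber [12] proposed the I-divergence instead, together with TV or the nonlocal means (NL-means) regularizer from [3]. This data term belongs to Poisson noise. They justified it by showing that the continuous I-divergence - TV model and the Shi-Osher model restore the same image [12, Theorem 2.4], a special case of a result of Grasmair [4]. In the discrete setting they proved the same for sums of absolute differences [12, Proposition 3.2]. This covers neither the isotropic discrete TV nor the NL-means regularizer, which are the two regularizers in their experiments with images.

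It is known that the isotropic discretization loses related invariance properties, see Kirisits, Scherzer and Setterqvist [8]. However, a disagreement with one particular MAP model would not refute the justification, since another prior might fit. Indeed, estimators often have a MAP representation with an unexpected prior [5, 7]. Gribonval and Nikolova [6] characterized when an exact representation exists. Liu [9] gave lower bounds for approximating Gaussian posterior means at two noise levels with one regularizer. We are not aware of earlier bounds on the distance between a variational denoiser and the set of all MAP estimators for a different noise model.

In this paper, we determine the worst case of this distance up to a logarithmic factor. Let $\Delta(\Phi,M)$ be the smallest factor within which a MAP estimator for Gamma noise reproduces the I-divergence denoiser with regularizer $\Phi$, at all pixels and for all $f\in[1,M]^n$. We call a convex $\Phi$ admissible if its denoiser maps this cube into itself. Then $1\le\Delta\le\sqrt M$, where $\sqrt M$ is achieved by ignoring the data and returning a constant image. Proposition 3.2 of [12] gives $\Delta=1$ for sums of absolute differences. With positive absolute constants $c,C$, we prove the following.

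i) Every admissible $\Phi$ satisfies
$$\Delta\le C\min\big\{(nM\log M)^{1/4},\ (M/\log M)^{1/2}\big\},\qquad M\ge2 .$$

ii) For large $M$ and $n\ge4$, some admissible $\Phi$ satisfies $\Delta\ge c\min\{(nM)^{1/4},(M/\log M)^{1/2}\}$. So for $n\ge M/\log^2M$ the worst case has the exact order $(M/\log M)^{1/2}$.

iii) For large $M$ and $n\ge C\log M$, some NL-means regularizer with fixed symmetric binary weights, at most 240 neighbors per pixel and regularization parameter 1 satisfies
$$\Delta\ge c\min\big\{(nM/\log M)^{1/4},\ M^{1/2}/\log M\big\}.$$

iv) For the isotropic TV on $N\times N$ images, $\Delta=M^{1/4+o(1)}$ as $N\to\infty$, for a suitable regularization parameter and range $M\to\infty$, both depending on $N$.

The paper proceeds as follows. Section 2 introduces the models and eliminates the prior from the problem. The upper bound i) is proved in Section 3. Section 4 contains the constructions for ii) and iii), and Section 5 the one for iv). We close with some remarks in Section 6.

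## 2 MAP estimators for multiplicative noise

### 2.1 Review of models

Let $M>1$ and $Q:=[1,M]^n$. Operations on vectors and inequalities between them are taken entry by entry. The letters $c,C$ denote positive absolute constants which may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

**I-divergence model.** The I-divergence is $I(f,u):=\langle1,f\log(f/u)-f+u\rangle$. For a proper, l.s.c., convex $\Phi:\mathbb R^n\to(-\infty,+\infty]$ we consider
$$U(f):=\operatorname*{argmin}_{u>0}\big\{\langle1,u-f\log u\rangle+\Phi(u)\big\}.\tag{1}$$
The regularization parameter is included in $\Phi$. We call $\Phi$ *admissible* if, for every $f\in Q$, the minimum is finite and attained in $Q$. The minimizer is unique and is characterized by
$$f/u-1\in\partial\Phi(u).\tag{2}$$

Symmetric binary weights define an undirected graph $G$ on the pixels. The NL-means regularizer is
$$\Phi_G(u):=\sum_i\Big(\sum_{j\sim i}(u_i-u_j)^2\Big)^{1/2}.$$
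The isotropic TV of an $N\times N$ image is
$$\mathrm{TV}(u):=\sum_{i,j}\big((u_{i+1,j}-u_{i,j})^2+(u_{i,j+1}-u_{i,j})^2\big)^{1/2},$$
where differences that leave the image are set to zero. Positive multiples of both are admissible by the minimum-maximum principle $\min_jf_j\le U(f)\le\max_jf_j$, see [12, Proposition 3.1].

**Gamma MAP estimators.** A map $V:Q\to(0,\infty)^n$ is a *Gamma MAP estimator* if there is a proper function $P:(0,\infty)^n\to(-\infty,+\infty]$ with
$$V(f)\in\operatorname*{argmin}_{v>0}\big\{\langle1,f/v+\log v\rangle+P(v)\big\}\qquad\text{for all }f\in Q.\tag{3}$$
Up to scaling, $P$ is the negative logarithm of the prior. No convexity or regularity is required. The models in [1] and [11] correspond to $P(v)=\lambda\mathrm{TV}(v)$ and $P(v)=\lambda\mathrm{TV}(\log v)$.

For admissible $\Phi$ we define
$$\Delta(\Phi,M):=\inf\big\{\theta\ge1:\ \theta^{-1}U\le V\le\theta U\text{ on }Q\text{ for some Gamma MAP estimator }V\big\}.$$
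Thus the prior may depend on $\Phi$ and $M$, but not on $f$.

### 2.2 Eliminating the prior

We call $z:Q\to\mathbb R^n$ a *supergradient field* if there is a function $\psi:Q\to\mathbb R$ with
$$\psi(g)\le\psi(f)+\langle z(f),g-f\rangle\qquad\text{for all }f,g\in Q.\tag{4}$$
If $\psi$ is a pointwise minimum of affine functions, then the slope of any minimizing function at $f$ can be taken as $z(f)$. Nonnegative combinations of supergradient fields are supergradient fields. The next lemma is an instance of [6, Theorem 3(c)], and we include its short proof.

**Lemma 2.1.** *A map $V:Q\to(0,\infty)^n$ is a Gamma MAP estimator if and only if $1/V$ is a supergradient field.*

**Proof.** The functional in (3) is affine in $f$ with slope $1/v$, which gives one direction. Conversely, let (4) hold for $z=1/V$ and set
$$P(v):=\sup_{g\in Q}\{\psi(g)-\langle g,1/v\rangle\}-\langle1,\log v\rangle .$$
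This is finite, since $\psi$ is bounded above by (4). The functional in (3) is at least $\psi(f)$, and by (4) it equals $\psi(f)$ at $v=V(f)$. □

This yields one criterion for upper bounds and one for lower bounds. The second is a quantitative use of cyclic monotonicity [10].

**Lemma 2.2.** *Let $\Phi$ be admissible.*

i) *If a supergradient field $z$ satisfies $a\le zU\le b$ on $Q$ with numbers $0<a\le b$, then $\Delta(\Phi,M)^2\le b/a$.*

ii) *For $f^0,\dots,f^T\in Q$ and $f^{T+1}:=f^0$, let*
$$S_+:=\sum_{s=0}^T\sum_j\frac{(f^{s+1}_j-f^s_j)_+}{U_j(f^s)},\qquad S_-:=\sum_{s=0}^T\sum_j\frac{(f^s_j-f^{s+1}_j)_+}{U_j(f^s)} .$$
*Then $S_-\le\Delta(\Phi,M)^2S_+$.*

**Proof.** For i) take $V:=\sqrt{ab}/z$. For ii) let $V$ be a Gamma MAP estimator with $\theta^{-1}U\le V\le\theta U$. Summing (4) around the cycle gives
$$0\le\sum_s\langle1/V(f^s),f^{s+1}-f^s\rangle\le\theta S_+-\theta^{-1}S_- .\qquad\square$$

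## 3 Upper bounds for convex regularizers

We first show that a pixel of the restored image can only change by a large factor if the data move far in the Hellinger distance
$$H(f,g):=\|\sqrt f-\sqrt g\|_2 .$$
From $\log t\ge1-1/t$ with $t=\sqrt{f_j/g_j}$ we have the well-known bound $H(f,g)^2\le I(f,g)$. For use in Section 5, the lemma allows one of the two images to have zeros.

**Lemma 3.1.** *Let $\Phi$ be admissible, $f\in Q$ and $u:=U(f)$. Let $v\ge0$ and $\xi\ge0$ satisfy $\xi-1\in\partial\Phi(v)$, and set $g:=\xi v$. Then, for every $j$ with $g_j>0$,*
$$\frac{u_j}{v_j}+\frac{v_j}{u_j}-2\le\begin{cases}4H(f,g)^2/g_j&\text{if }u_j\ge v_j,\\ 4H(f,g)^2/f_j&\text{if }u_j\le v_j.\end{cases}$$
*In particular, this holds for $g\in Q$ and $v=U(g)$, and $U$ is continuous on $Q$.*

**Proof.** Write $H=H(f,g)$. By (2) and the monotonicity of $\partial\Phi$,
$$0\le\langle f/u-\xi,u-v\rangle=\langle1,f+g-\xi u-fv/u\rangle=H^2-\big\|\sqrt{\xi u}-\sqrt{fv/u}\big\|_2^2 .$$
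With $r:=u_j/v_j$ this gives $|\sqrt{g_jr}-\sqrt{f_j/r}|\le H$. We also have $|\sqrt{f_j}-\sqrt{g_j}|\le H$. The triangle inequality yields $\sqrt{g_j}(\sqrt r-1/\sqrt r)\le2H$ for $r\ge1$, and $\sqrt{f_j}(1/\sqrt r-\sqrt r)\le2H$ for $r\le1$. Squaring proves the claim. □

The prior in the next theorem is assembled from envelopes of Bregman-Moreau type, cf. [2], one for each pixel and each dyadic gray level.

**Theorem 3.2.** *Every admissible $\Phi$ satisfies*
$$\Delta(\Phi,M)^2\le\min\Big\{4+8\sqrt{nM\log M},\ \frac M{1+\log M}\Big\}.$$

**Proof.** 1. The functional in (1) is affine in $f$ with slope $-\log u$. Hence $z:=1+\log(M/U)$ is a supergradient field. On $[1,M]$ the function $t(1+\log(M/t))$ increases from $1+\log M$ to $M$. So Lemma 2.2 i) gives the second bound.

2. Fix $\kappa>0$, a pixel $y$ and a level $t\ge1$. Consider all pairs $(g,\sigma)\in Q\times\{0,1\}$, where $\sigma=1$ is allowed only if $U_y(g)\le t$. They form a compact set, because $U$ is continuous. To each pair we assign the affine function
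$$\begin{aligned}\ell_{g,\sigma}(f)&:=\sigma(f_y-g_y)+\kappa\langle1,f\log(M/g)+g\rangle\\&\phantom{:}=\sigma(f_y-g_y)+\kappa I(f,g)+\kappa\langle1,f\log(M/f)+f\rangle .\end{aligned}$$
For every $f\in Q$ choose a minimizing pair $(g,\sigma)$, with $\sigma=1$ whenever possible. With the unit vector $e_y$, the slopes
$$z^{y,t}(f):=\sigma e_y+\kappa\log(M/g)$$
form a supergradient field. We claim that
$$U_y(f)\le t\quad\Longrightarrow\quad\sigma=1\quad\Longrightarrow\quad U_y(f)\le(2+4/\kappa)\,t.\tag{5}$$

The best pair with $\sigma=0$ is $(f,0)$. If $U_y(f)\le t$, then $(f,1)$ is allowed and has the same value, so $\sigma=1$ is chosen. If $\sigma=1$, then comparison with $(f,0)$ gives $\kappa I(f,g)\le g_y-f_y$. Thus $H(f,g)^2\le g_y/\kappa$, and Lemma 3.1 yields $U_y(f)\le(2+4/\kappa)U_y(g)$. This proves (5).

3. Set
$$z:=\sum_{y=1}^n\ \sum_{t\in\{1,2,4,\dots\}}\frac1t\,z^{y,t}.$$
The fields $z^{y,t}$ and their functions $\psi$ are uniformly bounded, so $z$ is a supergradient field. The sum of $1/t$ over the dyadic levels $t\ge a$ is at most $2/a$ for $a>0$, and at least $1/a$ for $a\ge1$. By (5) and $0\le\log(M/g)\le\log M$ we obtain
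$$\frac1{U_j(f)}\le z_j(f)\le\frac{4+8/\kappa}{U_j(f)}+2n\kappa\log M .$$
Hence $1\le zU\le4+8/\kappa+2\kappa nM\log M$. The choice $\kappa:=2(nM\log M)^{-1/2}$ and Lemma 2.2 i) give the first bound. □

**Remark 3.3.** Both estimators in this proof take values in a compact box in $(0,\infty)^n$, on which the function $P$ from Lemma 2.1 is continuous. Setting $P=+\infty$ outside the box gives a normalizable prior. Further, if $v$ minimizes (3), then $1/v$ is a supergradient of the concave function $\psi$ at $f$. So the minimizer is unique for almost every $f$.

## 4 Lower bounds for convex and NL-means regularizers

### 4.1 A moving valley

By Lemma 2.2 ii), we need a cycle of data in which a datum is lowered while its restored pixel is dark, and raised only while it is bright. We use a V-shaped signal whose dark tip travels along a row of pixels. Its slopes are controlled by very bright pixels, which we call *gates*.

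**Lemma 4.1.** *Let $\Phi$ be admissible, $N\ge2$ even, $K,\rho>0$ and $B\ge1$. Let $y_0,\dots,y_{N-1}$ be distinct pixels, and let at most $2N$ other pixels be gates. Assume that $f^0,\dots,f^{N-1}\in Q$ satisfy:*

i) *$f^s_{y_k}=2$ if $(k-s)\bmod N<N/2$, and $f^s_{y_k}=1$ otherwise.*

ii) *At each gate the data are monotone in $s$ and vary by at most $BK$. At all remaining pixels they do not depend on $s$.*

iii) *$U_{y_s}(f^s)\le B$, $\ U_{y_k}(f^s)\ge K|k-s|$ for all $k$, and $U(f^s)\ge K\rho/B$ at the gates.*

*Then $\Delta(\Phi,M)^2\ge\min\{KN,\rho\}/(4B^3)$.*

**Proof.** In the step from $s$ to $s+1$ modulo $N$, the datum at $y_s$ drops by 1. Hence $S_-\ge N/B$. The only $y_k$ whose datum rises in this step has $|k-s|=N/2$. Around the whole cycle each gate rises by at most $BK$. Therefore
$$S_+\le N\frac2{KN}+2N\frac{B^2}\rho ,$$
and Lemma 2.2 ii) applies. □

If linear constraints are allowed, such a valley is easy to build.

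**Theorem 4.2.** *For all sufficiently large $M$ and all $n\ge4$ there is an admissible $\Phi$ with*
$$\Delta(\Phi,M)^2\ge c\min\big\{\sqrt{nM},\ M/\log M\big\}.$$

**Proof.** Let $R$ be the minimum on the right and set
$$K:=16M/R,\qquad\rho:=R/64,\qquad N:=2\lceil R/K\rceil .$$
Then $16\log M\le K\le16\sqrt M$ and $2N-1\le3+n/4\le n$. We use pixels $y_0,\dots,y_{N-1}$ and gates $\gamma_1,\dots,\gamma_{N-1}$. Any other pixel gets the datum 1. With $d_k:=u_{\gamma_k}/\rho$, define
$$\Phi(u):=u_{y_0}+10\sum_kd_k-\sum_ku_{y_k}-\sum_ku_{\gamma_k}$$
if $u\in Q$ and $u_{y_k}-u_{y_{k-1}}=d_k-2K$ for $k=1,\dots,N-1$, and $\Phi(u):=+\infty$ otherwise. Choose $f^s_{y_k}$ as in Lemma 4.1. Put $f^s_{\gamma_k}:=9K$ for $k\le s$ and $f^s_{\gamma_k}:=30K$ for $k>s$.

We first drop the constraint $u\in Q$. The problem remains coercive, and differentiation with respect to $u_{y_0}$ and $d_k$ gives
$$\sum_k\frac{f^s_{y_k}}{u_{y_k}}=1,\qquad\frac{f^s_{\gamma_k}}{d_k}=10-\sum_{j\ge k}\frac{f^s_{y_j}}{u_{y_j}}\in(9,10).$$
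Thus $d_k\in(0.9K,K)$ for $k\le s$ and $d_k\in(3K,10K/3)$ for $k>s$. It follows that $u_{y_k}\ge K|k-s|$. The terms with $k\ne s$ contribute at most $4(1+\log N)/K\le1/2$ to the first sum, so $u_{y_s}\le4$.

Moreover, $1\le u_{y_k}\le4+2KN$, and the gates have values in $[M/5,M]$. Since $KN\le2R+2K$, both $f^s$ and this minimizer lie in $Q$ for large $M$. Hence $\Phi$ is proper and admissible, and the minimizer is $U(f^s)$. As $KN\ge2R$, Lemma 4.1 with $B=21$ finishes the proof. □

The NL-means regularizer has no constraints, no linear terms and no small weights such as $1/\rho$. In the next two subsections we produce their effect with binary weights.

### 4.2 An auxiliary problem on a tree

Let $N\ge2$, $L\ge3$ and $\rho:=(4/3)^{L-1}$. We start with the path
$$a_0,\ b_1,\ a_1,\ b_2,\ \dots,\ b_{N-1},\ a_{N-1}.$$
For each $k=1,\dots,N-1$ we form two *cells* $(k,-)$ and $(k,+)$. A cell is a path with nodes numbered $0,\dots,L$:

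- node 0 is $a_{k-1}$ for the cell $(k,-)$ and $a_k$ for the cell $(k,+)$;
- node 1 is $b_k$;
- nodes $2,\dots,L$ are new, and node $L$ is the *gate* of the cell.

The result is a tree with at most $2NL$ nodes, in which every edge belongs to exactly one cell.

For a function $x$ on the nodes, we write $x_0,\dots,x_L$ for its values in a given cell and set $\delta_i:=x_i-x_{i-1}$. Let
$$J(\delta):=2\delta_1+\sum_{i=1}^{L-1}\Big(10\sqrt{\delta_i^2+\delta_{i+1}^2}-6\delta_i-8\delta_{i+1}\Big).$$
Each bracket is nonnegative and vanishes exactly if $(\delta_i,\delta_{i+1})$ is a nonnegative multiple of $(3,4)$. So a cell tends to amplify its first difference by the factor $\rho$. For positive data $F$ we minimize
$$E(x):=x(a_0)+\sum_{\text{cells}}J(\delta)-\sum_vF_v\log x(v),\qquad x>0.\tag{6}$$

The first bracket and $2\delta_1$ together are at least $(10-\sqrt{80})\sqrt{\delta_1^2+\delta_2^2}$. Hence the positively homogeneous function $J$ is positive for $\delta\ne0$, and (6) has a unique minimizer $x$. Put $\ell_v:=F_v/x(v)$. By optimality, every cell has vectors $(\alpha_i,\beta_i)$, $i=1,\dots,L-1$, with
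$$\alpha_i^2+\beta_i^2\le100,\qquad\alpha_i\delta_i+\beta_i\delta_{i+1}=10\sqrt{\delta_i^2+\delta_{i+1}^2},\tag{7}$$
such that, for every test function $\tilde x$ with differences $\tilde\delta$,
$$\sum_v\ell_v\tilde x(v)=\tilde x(a_0)+\sum_{\text{cells}}\Big(2\tilde\delta_1+\sum_{i=1}^{L-1}\big((\alpha_i-6)\tilde\delta_i+(\beta_i-8)\tilde\delta_{i+1}\big)\Big).\tag{8}$$
Taking $\tilde x=1$ shows that $\sum_v\ell_v=1$.

**Lemma 4.3.** *There are absolute constants $C_1\ge A\ge1$ with the following property. Let*
$$\rho\ge48N,\qquad K\ge8000L(1+\log N),\tag{9}$$
*and $s\in\{0,\dots,N-1\}$. Let $F=AK$ at the gates of the cells $(k,+)$ with $k\le s$ and $(k,-)$ with $k>s$. Let $F=K$ at the other gates and $1\le F\le500$ at all remaining nodes. Then the minimizer of* (6) *has $\delta\ge0$ in every cell, and*
$$x(a_s)\le1000,\qquad x(a_k)\ge K|k-s|,\qquad x\ge K\rho/3\ \text{ at the gates},\qquad x\le C_1K\rho .$$

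**Proof.** 1. Fix a cell. Set $\tau_i:=6-\alpha_i$ for $i<L$, $\tau_L:=0$, and $\sigma_i:=\ell_i+\dots+\ell_L>0$ for $i\ge2$. For each $i$ we delete the edge between the nodes $i-1$ and $i$, and test (8) with the indicator of the component containing node $i$. This gives $|\alpha_1-4|\le1$, that is $1\le\tau_1\le3$, and
$$\beta_i-8=\tau_{i+1}+\sigma_{i+1},\qquad i=1,\dots,L-1.\tag{10}$$
By (7), $\beta_i>8$ implies $\tau_i>0$. Backward induction from $\tau_L=0$ therefore shows that $\beta_i>8$ and $\tau_i>0$ for all $i<L$. The Cauchy-Schwarz inequality gives $6\alpha_i+8\beta_i\le100$, that is $\beta_i-8\le\frac34\tau_i$. With (10) we obtain
$$\tau_i\le3(3/4)^{i-1},\qquad F_L/x_L=\sigma_L\le3/\rho.\tag{11}$$
This proves the lower bound at the gates.

2. By (7), $(\delta_i,\delta_{i+1})$ is a nonnegative multiple of $(\alpha_i,\beta_i)$, and $\alpha_i\ge3$. Hence $\delta\ge0$ and $\delta_{i+1}=(\beta_i/\alpha_i)\delta_i$, where
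$$0\le\frac{\beta_i}{\alpha_i}-\frac43=\frac{3(\beta_i-8)+4\tau_i}{3\alpha_i}\le\tau_i .$$
Since $\sum_i\tau_i\le12$, it follows that
$$\delta_i\le e^9(4/3)^{i-1}\delta_1.\tag{12}$$
Summation by parts and (10) give
$$\sum_{j=2}^LF_j\Big(1-\frac{x_1}{x_j}\Big)=\sum_{i=2}^L\sigma_i\delta_i=\tau_1\delta_1+\sum_{i=1}^{L-1}\big((\beta_i-8)\delta_{i+1}-\tau_i\delta_i\big).$$
By (7), the $i$-th summand on the right is the $i$-th bracket of $J$, so it is nonnegative. It is at most $\tau_i(\frac34\delta_{i+1}-\delta_i)\le\tau_i^2\delta_i$. Using (11) and (12), we get with $C_0:=3+36e^9$ that
$$\delta_1\le\sum_{j=2}^LF_j\Big(1-\frac{x_1}{x_j}\Big)\le C_0\delta_1.\tag{13}$$
As $500L\le K$, the left inequality gives $\delta_1\le2F_L$.

3. Set $A:=6C_0$. From $\sum_v\ell_v=1$ we get $\min x\le\sum_vF_v\le4ANK$. Since $\delta\ge0$, the minimum is attained at some $a_k$. Every cell has $\delta_1\le2AK$, so $x\le8ANK$ at all nodes $a_k$ and $b_k$. Together with (12) and (9) this proves $x\le C_1K\rho$.

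In a cell with $F_L=AK$, (11) and (9) give $x_L\ge16ANK\ge2x_1$. So (13) yields $\delta_1\ge AK/(2C_0)=3K$. In the other cells $\delta_1\le2K$. The cells $(k,-)$ and $(k,+)$ share the node $b_k$. Therefore $x(a_k)-x(a_{k-1})$ is at most $-K$ for $k\le s$ and at least $K$ for $k>s$. This shows $x(a_k)\ge K|k-s|$.

4. Let $m_k:=\max\{|k-s|,|k-1-s|\}$. Consider $b_k$, the new non-gate nodes of the cells $(k,\pm)$, and the one of $a_{k-1},a_k$ that is farther from $a_s$. These are at most $2L$ nodes, and $x\ge Km_k$ on them. As $k$ varies, they cover all non-gate nodes except $a_s$. Each positive integer occurs at most twice among the $m_k$. By (11) and (9),
$$\sum_{v\ne a_s}\ell_v\le\frac{2000L(1+\log N)}K+\frac{6N}\rho\le\frac12 .$$
Hence $\ell_{a_s}\ge1/2$ and $x(a_s)\le1000$. □

### 4.3 The I-divergence - NL-means model

**Theorem 4.4.** *There are absolute constants $c,C,M_0>0$ such that for all $M\ge M_0$ and $n\ge C\log M$ there is a connected graph $G$ with $n$ vertices and maximal degree at most 240 for which*
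$$\Delta(\Phi_G,M)^2\ge c\min\Big\{\sqrt{\frac{nM}{\log M}},\ \frac M{\log^2M}\Big\}.$$

**Proof.** We replace each node of the tree by a cluster of pixels on which the restored image is constant. The sizes of the clusters produce the linear terms in (6).

1. *Parameters.* Let $R$ be the minimum in the theorem. We may assume $R\ge\sqrt M$. For a small absolute constant $\mu>0$, let $L$ be maximal with $\rho=(4/3)^{L-1}\le\mu R$, and set
$$K:=\frac M{3C_1\rho},\qquad N:=2\lceil\rho/K\rceil .$$
For large $M$ we have $3\le L\le5\log M$ and
$$K\ge\frac{\log^2M}{3C_1\mu},\qquad\frac\rho K\le\frac{3C_1\mu^2n}{\log M}.$$
We first choose $\mu$ small and then $M_0$ and $C$ large. Then (9) holds and $1280NL\le n$. Moreover $KN\ge\rho\ge\frac34\mu R$.

2. *The graph.* Define integers $\omega_v$ by the identity
$$\sum_v\omega_v\tilde x(v)=\tilde x(a_0)+\sum_{\text{cells}}\Big(2\tilde\delta_1-\sum_{i=1}^{L-1}(16\tilde\delta_i+18\tilde\delta_{i+1})\Big).\tag{14}$$
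A cell contributes $14,\,20,\,-16,\,-18$ to its nodes $0,\,1,\,L-1,\,L$, and nothing to the others. Hence $|\omega_v|\le40$. We build $G$ as follows.

- Each node $v$ becomes a complete bipartite graph between $h_v:=160+\omega_v$ *hubs* and 240 *ports*. We call it the cluster of $v$.
- In each cluster, 200 ports are joined to one new pixel each. These new pixels are called *anchors*.
- For each cell and each $i=1,\dots,L-1$ we add ten paths $p\sim p'\sim p''$. Here $p,p',p''$ are so far unused ports in the clusters of the nodes $i-1,i,i+1$. A node lies in at most four such triples, so its 40 remaining ports suffice.

This uses at most 640 pixels per node, hence at most $n$ in total. The remaining pixels are attached to one anchor as a path. The graph is connected and has maximal degree 240.

3. *The data.* Mark one hub in every cluster. Let $y_k$ be the marked hub of $a_k$, and choose $f^s_{y_k}$ as in Lemma 4.1. Anchors get the datum $M$, and the attached path gets $M/3$. At the marked hub of a gate, choose $f^s$ such that the data in this cluster sum to $K$ or $AK$, as prescribed in Lemma 4.3. All other data equal 1.

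Then $f^s\in Q$, and the cluster sums $F_v$ satisfy the assumptions of Lemma 4.3. Let $x$ be the minimizer of (6), so that $x\le M/3$. Let $u$ equal $x(v)$ on the cluster of $v$ and $M/3$ outside the clusters. We claim that $u=U(f^s)$.

4. *Optimality.* By (2) it suffices to find numbers $q_{ij}$, for all ordered pairs $i\sim j$, such that for each pixel $i$
$$\sum_{j\sim i}q_{ij}^2\le1,\qquad\sum_{j\sim i}q_{ij}(u_i-u_j)=\Big(\sum_{j\sim i}(u_i-u_j)^2\Big)^{1/2},\tag{15}$$
and such that all residuals
$$r_i:=f^s_i/u_i-1-\sum_{j\sim i}(q_{ij}-q_{ji})$$
vanish. For an anchor $w$ and its port $p$, set $q_{wp}:=1$ and $q_{pw}:=-1$. On a path $p\sim p'\sim p''$ with index $i$, set
$$q_{pp'}:=-1,\qquad q_{p'p}:=\alpha_i/10,\qquad q_{p'p''}:=-\beta_i/10,\qquad q_{p''p'}:=1 .$$
Let all other entries be zero for the moment. Then (15) holds by (7), $\delta\ge0$ and $x\le M/3$. The residuals vanish outside the clusters. On the cluster of $v$ we have $0<f^s_i/u_i\le\ell_v\le1$. Thus $|r_i|\le1$ at hubs and $|r_i|\le5$ at ports.

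The residuals in the cluster of $v$ sum to $\ell_v-(400+\omega_v)+400-\pi_v$. Here the term $400$ comes from the anchors, and $\pi_v$ is the coefficient of $\tilde x(v)$ in
$$\sum_{\text{cells}}\sum_{i=1}^{L-1}\big((10+\alpha_i)\tilde\delta_i+(10+\beta_i)\tilde\delta_{i+1}\big).$$
By (8) and (14) we have $\omega_v+\pi_v=\ell_v$, so this sum is zero.

It remains to balance the residuals inside each cluster. Let $S$ be their sum over the hubs, so that their sum over the ports is $-S$. For a hub $i$ and a port $j$ we redefine
$$q_{ij}:=\frac{r_i}{240}-\frac{r_j}{h_v}-\frac S{240h_v}.$$
Summing over the ports gives $r_i$, and summing over the hubs gives $-r_j$. So all new residuals vanish. Since $h_v\ge120$, we have $|q_{ij}|\le1/20$ and $\sum_jq_{ij}^2\le240/400$. All differences at a hub are zero, so (15) still holds. This proves the claim.

5. By Lemma 4.3, the assumptions of Lemma 4.1 hold with $B=\max\{A,1000\}$, where the marked hubs of the gate nodes serve as gates. Hence $\Delta(\Phi_G,M)^2\ge\rho/(4B^3)\ge cR$. □

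The bounds for $\Delta$ in Theorems 3.2 and 4.4 differ by a factor $O(\sqrt{\log M})$ over the whole range of Theorem 4.4. For $n\ge M$ the lower bound is $c\sqrt M/\log M$, while the constant image $\sqrt M$ achieves the factor $\sqrt M$.

## 5 The I-divergence - TV model

On the pixel grid we cannot choose the neighbors. However, one row between a bright and a dark region can act as a single amplifying cell.

**Theorem 5.1.** *For every sufficiently large $N$ there are $\lambda\in(1/2,1)$ and $M$ with $\log M\asymp2^N$ such that, on $N\times N$ images,*
$$M^{1/4}(\log M)^{-3/2}\le\Delta(\lambda\mathrm{TV},M)\le M^{1/4}(\log M)^{1/2}.$$

**Proof.** We write down a family of exact solutions, and then use Lemma 3.1 to pass to data in $Q$.

1. *The profile.* For $0\le\kappa\le2^{-N}$ set $p_0:=-\kappa$. For $j\ge1$, let $(p_j,q_j)$ be the unit vector with positive entries and
$$p_j-q_j=p_{j-1}.\tag{16}$$
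Then $q_1=(\kappa+\sqrt{2-\kappa^2})/2\in[0.7,0.76]$, and $p_j\ge0.65$ for all $j\ge1$. Squaring (16) gives
$$2p_jq_j=q_{j-1}^2,\qquad j\ge2.\tag{17}$$
Thus $q_{j-1}^2/2\le q_j\le q_{j-1}^2$ and $\log(1/q_j)\asymp2^j$. Logarithmic differentiation of (17) with respect to $\kappa$ yields
$$(1-q_j^2/p_j^2)(\log q_j)'=2(\log q_{j-1})' .$$
The product $\prod_{j\ge2}(1-q_j^2/p_j^2)$ is bounded below by a positive absolute constant. Hence $0\le(\log q_j)'\le C2^j$, and
$$0\le\sum_{j<N}\log\frac{q_j(\kappa)}{q_j(0)}\le C,\tag{18}$$
where all summands are nonnegative. We set
$$\varepsilon:=2q_{N-1}(2^{-N})^2,\qquad\lambda:=1-\varepsilon,\qquad W:=\varepsilon^{-2},\qquad M:=3W .$$
Then $\log M\asymp2^N$. The upper bound now follows from Theorem 3.2 with $n=N^2$.

For $\varepsilon\le\kappa\le2^{-N}$ define $x_1:=1/\kappa$ and $x_{j+1}:=(1+p_j/q_j)x_j$. Since $1\le p_j+q_j\le1+q_j$, we see from (18) that
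$$x_j(\kappa)\asymp\frac1\kappa\prod_{i<j}\frac1{q_i(0)},\qquad j\le N.\tag{19}$$
By (17) and (18),
$$\prod_{i<N}q_i=\prod_{i<N}\frac{2p_{i+1}q_{i+1}}{q_i}\ge1.3^{N-1}q_N\ge c\,1.3^N\varepsilon .$$
So $x_1<\dots<x_N<W$ for large $N$.

2. *Exact solutions.* Let $v(\kappa)$ be the image with value $x_j$ at $(N-1,j)$, value 0 at $(N,j)$ for $j<N$, and value $W$ elsewhere. For $j<N$, the discrete gradient at $(N-1,j)$ has the direction $(-q_j,p_j)$.

We choose a subgradient of TV at $v$ as follows. For the vanishing term $|v_{N,N-1}-v_{N,N-2}|$ we take the dual value $1/2$, and for all other vanishing terms the dual value 0. By (16), this gives $\xi-1\in\lambda\,\partial\mathrm{TV}(v)$ with the following entries.

| pixel | $\xi$ |
|---|---|
| rows $1,\dots,N-3$ | $1$ |
| row $N-2$ | $1+\lambda$ |
| $(N-1,1)$ | $\varepsilon+\lambda\kappa$ |
| $(N-1,j)$, $1<j<N$ | $\varepsilon$ |
| $(N-1,N)$ | $\varepsilon-\lambda(1-p_{N-1})$ |
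| $(N,j)$, $j\le N-3$ | $1-\lambda q_j$ |
| $(N,j)$, $j=N-2,N-1$ | $1-\lambda(q_j+1/2)$ |
| $(N,N)$ | $1+2\lambda$ |

Since $1-p_{N-1}\le q_{N-1}^2\le\varepsilon/2$ and $q_{N-1},q_{N-2}\le1/2$, all entries are positive. Let $g(\kappa):=\xi v$. At the pixel $y:=(N-1,1)$ we have $g_y=\lambda+\varepsilon/\kappa\in[1/2,2]$. At $(N-1,j)$ with $j\ge2$ we have $0<g\le\varepsilon x_j$. Outside row $N-1$, the vector $g$ does not depend on $\kappa$.

3. *The cycle.* Let $\kappa_s:=2^{-N-s}$ for $s=0,\dots,T$, where $T$ is maximal with $\kappa_T\ge\varepsilon$. Then $1\le T\le C2^N$ and $\kappa_T<2\varepsilon$. We define $f^s$ by

- $f^0_y:=2$, and $f^s_y:=1$ for $s\ge1$;
- $f^s:=g(\kappa_s)+1$ at the other pixels of the last two rows, except $(N,N)$;
- $f^s:=g(\kappa_s)$ elsewhere.

Then $f^s\in Q$ and $H(f^s,g(\kappa_s))^2\le2N$. Lemma 3.1 gives
$$U_y(f^0)\le CN2^N,\qquad U_{N-1,j}(f^s)\ge\frac{x_j(\kappa_s)}{CN}\quad\text{for all }j,s.$$

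We apply Lemma 2.2 ii). The datum at $y$ drops in the first step, so $S_-\ge c/(N2^N)$. It rises only in the last step, which contributes at most $CN\varepsilon$ to $S_+$. By (19), the datum at $(N-1,j)$ with $j\ge2$ rises in step $s$ by at most $C\varepsilon x_j(\kappa_s)$. This contributes at most $CN\varepsilon$ per pixel and step. Hence $S_+\le CN^22^N\varepsilon$, and for large $N$
$$\Delta(\lambda\mathrm{TV},M)^2\ge\frac c{N^34^N\varepsilon}\ge\frac{\sqrt M}{\log^3M}.\qquad\square$$

## 6 Conclusion

We have determined, up to a factor $O(\sqrt{\log M})$, how far the MAP interpretation of I-divergence denoising extends beyond sums of absolute differences. For admissible regularizers, convexity alone gives an approximation within $(nM)^{1/4}$, up to logarithms. A suitable NL-means regularizer attains this order until it reaches the trivial bound $\sqrt M$. Thus no change of the prior extends [12, Proposition 3.2] to general NL-means weights, even approximately.

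These are worst-case statements over data and pixels, and they do not concern the statistical risk on typical images. The weights in Theorem 4.4 are fixed in advance and are not recomputed from the patches of each $f$. For the isotropic TV, Theorem 5.1 ties $\lambda$ and $M$ to the image size. We do not know the order of $\Delta$ for a fixed $\lambda$, nor whether the exponent $1/2$ is reached on large grids.
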